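# Doubly Logarithmic Conic Approximation of the Exponential Constraints in Robust Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust inventory models of See and Sim become second order cone optimization problems (SOCP) only after their exponential constraints have been approximated. We determine, up to a constant factor, how many cones such an approximation needs. The logarithm on $[1/R,R]$ can be approximated within $\epsilon$ using $2\lceil\log_2\ln(2R/\epsilon)\rceil+1$ three-dimensional cones. The best earlier bound that we know of, due to Fawzi, Saunderson and Parrilo, is $O(\sqrt{\log(1/\epsilon)})$ on a fixed interval. For small $\epsilon$, we prove a matching lower bound of order $\log\log(R/\epsilon)$ on the total cone dimension, even when semidefinite constraints are allowed. We also show that this cost cannot in general be shared among periods. For a $T$-period instance, any conic program that has the backlog costs as linear parameters of its objective, and reproduces the optimum value of the robust models within a small relative error $\epsilon$, has size $\Omega(T\log\log(1/\epsilon))$. This order is attained.

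## 1 Introduction

Much of the appeal of robust inventory management is that a difficult control problem is replaced by a single call to a conic solver. See and Sim [17] obtained such models for static, linear and truncated linear replenishment policies. Their models use the directional deviations of Chen, Sim and Sun [11], which markedly improved the policies in their experiments with strongly correlated demands.

Directional deviations enter through the bound of Chen and Sim [10], which contains exponential constraints. These have no exact second order cone representation, and See and Sim [17, Remark 1] rely on approximating each of them with a small number of cones. A model with $T$ periods has order $T$ such constraints under a linear policy and order $T^2$ under a truncated one. In this paper, we ask how small the number of cones can be.

The scheme of Chen and Sim [10] follows Ben-Tal and Nemirovski [5] in combining a Taylor polynomial with repeated squaring. It uses $O(\log(1/\epsilon))$ cones for accuracy $\epsilon$ on a fixed interval. Fawzi, Saunderson and Parrilo [13] reduced this to $O(\sqrt{\log(1/\epsilon)})$ by combining Gaussian quadrature with repeated square roots. They asked for the smallest possible size, and for lower bounds. Ye and Xie [19] developed further schemes, and the method of [13] is implemented in CVXPY (Zhang et al. [20]). For the analogous problem of approximating a second order cone by linear inequalities, Ben-Tal and Nemirovski [6] found the optimum order. To our knowledge, the present problem has remained open.

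Our construction uses the classical relation between the logarithm and the arithmetic-geometric mean, which underlies the algorithms of Brent [9] and Salamin; see Borwein and Borwein [7]. The error estimate follows Newman [15]. Fawzi et al. [13] already observed that the mean itself has conic approximations of doubly logarithmic size. The additional observation here is that the passage from the mean to the logarithm also preserves concavity. Tang and Townsend [18] used the same mean in rational neural networks, where convexity is not required.

Our lower bounds are in the tradition of the degree bounds of Baur and Strassen [3] and Ben-Or [4]. Gouveia, Parrilo and Thomas [14] used algebraic degree to bound the size of exact semidefinite representations. Borwein and Borwein [8] considered the number of algebraic operations needed to approximate elementary functions, and Coman and Poletsky [12] estimated polynomials along the exponential curve. Our setting requires a count that tolerates approximation error, degenerate conic programs, and errors that are small only on average over the periods.

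Our contributions are as follows.

(a) We approximate the logarithm with a doubly logarithmic number of cones. This yields safe approximations of the bounds in [17], with error guarantees for all values of their arguments.

(b) We prove that this order is optimum, in both the accuracy and the range, among second order cone and semidefinite representations with arbitrary real coefficients.

(c) We give an inventory instance on which the size required for relative error $\epsilon$ is $\Theta(T\log\log(1/\epsilon))$, for every $T$ and all small $\epsilon$. Here the backlog costs are linear parameters of the objective.

These results concern the conic formulation of the robust models. They do not address the gap between those models and the stochastic inventory problem.

Section 2 recalls the models. Section 3 presents the approximation and Section 4 the lower bounds. Section 5 gives extensions, and Section 6 concludes.

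**Notations:** Vectors are in bold, $\boldsymbol y'$ is the transpose of $\boldsymbol y$, and $y^+=\max(y,0)$. We write $W\succeq0$ when $W$ is positive semidefinite. Since $\pi$ denotes a bound, we write $\kappa=\int_0^\infty(1+t^2)^{-1}dt=1.5707\ldots$. "Sufficiently small" always means below an absolute constant.

## 2 Robust Inventory Model

We follow [17]. The demand in period $t$ is $d_t^0+\sum_{k=1}^N d_t^k\tilde z_k$. The factors have zero mean and covariance $\boldsymbol\Sigma$, and $\mathcal W$ is the convex hull of their support. Factor $j$ has forward and backward deviations $p_j$ and $q_j$. These are set to infinity unless they are known and the factor belongs to a designated independent subset.

For $s\ge0$, let

$$\phi(a,s)=\inf_{\mu>0}\frac{\mu}{e}\exp\left(\frac a\mu+\frac{s^2}{2\mu^2}\right).$$

An *exponential constraint* is one of the form $\phi(a,\|\boldsymbol u\|_2)\le r$. Let $s(\boldsymbol y)$ be the Euclidean norm of the vector with entries $\max\{p_jy_j,-q_jy_j\}$, with the conventions $\infty\cdot0=0$ and $\phi(a,\infty)=\infty$. Define

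$$\begin{aligned}
\pi_1(y_0,\boldsymbol y)&=\Big(y_0+\sup_{\boldsymbol z\in\mathcal W}\boldsymbol z'\boldsymbol y\Big)^+, &
\pi_2(y_0,\boldsymbol y)&=\max\Big\{y_0,\ \sup_{\boldsymbol z\in\mathcal W}(-\boldsymbol z'\boldsymbol y)\Big\},\\
\pi_3(y_0,\boldsymbol y)&=\tfrac12y_0+\tfrac12\|(y_0,\boldsymbol\Sigma^{1/2}\boldsymbol y)\|_2, &
\pi_4(y_0,\boldsymbol y)&=\phi(y_0,s(\boldsymbol y)),\\
\pi_5(y_0,\boldsymbol y)&=y_0+\phi(-y_0,s(-\boldsymbol y)).
\end{aligned}$$

The bound $\pi(y_0,\boldsymbol y)$ on $\mathrm E((y_0+\boldsymbol y'\tilde{\boldsymbol z})^+)$ is the infimum of $\sum_{i=1}^5\pi_i(y_{i0},\boldsymbol y_i)$ over all ways of writing $(y_0,\boldsymbol y)$ as a sum of five parts. For nested positive parts, See and Sim introduced

$$\begin{aligned}
&\eta\big((y_0,\boldsymbol y),(x_1^0,\boldsymbol x_1),\ldots,(x_p^0,\boldsymbol x_p)\big)\\
&\quad=\inf_{w_i^0,\boldsymbol w_i}\Big\{\pi\Big(y_0+\sum_iw_i^0,\ \boldsymbol y+\sum_i\boldsymbol w_i\Big)+\sum_i\big(\pi(-w_i^0,-\boldsymbol w_i)+\pi(x_i^0-w_i^0,\boldsymbol x_i-\boldsymbol w_i)\big)\Big\}.
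\end{aligned}\tag{1}$$

A linear replenishment policy orders $x_t^0+\boldsymbol x_t'\tilde{\boldsymbol z}$, using only factors revealed before period $t$. With lead time $L$, the net inventory has coefficients $y_{t+1}^k=y_t^k+x_{t-L}^k-d_t^k$. The model for this policy is

$$Z_{LRP}=\min\sum_{t=1}^T\Big(c_tx_t^0+h_t\pi(y_{t+1}^0,\boldsymbol y_{t+1})+b_t\pi(-y_{t+1}^0,-\boldsymbol y_{t+1})\Big),$$

subject to each order lying in $[0,S_t]$ throughout $\mathcal W$. The static model, with value $Z_{SRP}$, also requires $\boldsymbol x_t=\boldsymbol 0$.

The truncated model, with value $Z_{TLRP}$, clips each order to $[0,S_t]$ instead of constraining it. It charges $c_t\pi(x_t^0,\boldsymbol x_t)$ for purchases and, for $t>L$, replaces each inventory term $\pi$ by a term $\eta$ with the same first argument. Theorems 3 and 5 of [17] give $Z_{TLRP}\le Z_{LRP}\le Z_{SRP}$.

We will use one property of $\phi$ repeatedly. Let $\psi(\rho)=\rho\sqrt{2\ln(1/\rho)}$ for $0<\rho\le1$. The tangent inequality $e^v\ge\rho(1+v-\ln\rho)$ gives

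$$\phi(a,s)\ \ge\ \inf_{\mu>0}\Big\{\rho a+\frac{\rho s^2}{2\mu}+\mu\rho\ln\frac1\rho\Big\}\ =\ \rho a+\psi(\rho)s.\tag{2}$$

In particular, $\phi(a,s)\ge a^+$. Since the factors have zero mean, each $\pi_i(y_0,\boldsymbol y)$ is at least $y_0^+$, and hence so is $\pi(y_0,\boldsymbol y)$.

## 3 Second Order Cone Approximation

### 3.1 Conic Representations

**Definition 1** *Let $F$ be finite on a box with nonempty interior. A* conic representation *of $F$ is an identity*

$$F(\boldsymbol x)=\inf_{\boldsymbol u}\{\tau(\boldsymbol x,\boldsymbol u):W(\boldsymbol x,\boldsymbol u)\succeq0\}$$

*on that box, where $W$ is affine, symmetric and block diagonal, and one of the following holds.*

1. *(Type I) The function $\tau$ is affine.*
2. *(Type II) The matrix $W$ does not depend on $\boldsymbol x$, and $\tau$ is affine in each of $\boldsymbol x$ and $\boldsymbol u$ separately.*

*If the blocks have orders $r_1,r_2,\ldots$, the* size *is the total cone dimension $\sum_jr_j(r_j+1)/2$.*

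Type I is the usual representation of a convex function through its epigraph. Type II describes an optimum value as a function of cost coefficients.

A linear inequality has size one. A three-dimensional second order cone is equivalent to a $2\times2$ block, and a cone of dimension $n\ge3$ splits into $n-2$ of these. Linear equations are free, since they can be solved and substituted. The definition therefore covers every SOCP with either form of dependence on $\boldsymbol x$, at no more than three times its total cone dimension.

### 3.2 Bound on $\ln(\cdot)$

Given $R\ge2$ and $0<\epsilon\le1/4$, put

$$\nu=\lceil\log_2\ln(2R/\epsilon)\rceil,\qquad\delta=\frac{\epsilon^2}{4R}.$$

Consider the following constraints on $(\mu,x,t)$, with auxiliary variables $\alpha_j,\beta_j,w$:

$$\begin{aligned}
&\alpha_0=\mu,\quad\beta_0=\delta x,\quad\alpha_{j+1}=\tfrac12(\alpha_j+\beta_j), && j=0,\ldots,2\nu,\\
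&\begin{pmatrix}\alpha_j&\beta_{j+1}\\ \beta_{j+1}&\beta_j\end{pmatrix}\succeq0, && j=0,\ldots,2\nu-1,\\
&\begin{pmatrix}\alpha_{2\nu+1}&\mu\\ \mu&w\end{pmatrix}\succeq0,\qquad t\le\Big(\ln\frac4\delta-\frac\epsilon2\Big)\mu-\kappa w.
\end{aligned}\tag{3}$$

**Theorem 1** *There is an increasing concave function $\ell$ such that, for $\mu,x>0$, System (3) is solvable if and only if $t\le\mu\ell(x/\mu)$. It satisfies*

$$\ln x-\epsilon\le\ell(x)\le\ln x\qquad\forall x\in[1/R,R].$$

*In particular, $-\ell$ has a Type I representation with $2\nu+1$ three-dimensional cones.*

**Proof:** See Appendix A.

**Remark:** Two more cones double the number of guaranteed digits. Thirteen cones suffice when $R/\epsilon\le10^{27}$, and seventeen suffice when $R/\epsilon\le10^{110}$. The improvement over [13] is asymptotic, and we do not claim shorter running times in double precision.

### 3.3 Tractable Inventory Models

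Theorem 1 has a restricted range, whereas the arguments of $\pi$ are decision variables. We next give a guarantee that needs no restriction on those arguments.

Let $0<\epsilon\le1/4$ and $\epsilon'=\epsilon/4$. Take System (3) with accuracy $\epsilon'$ and $R=1/\epsilon'$. Replace each constraint $\phi(a,\|\boldsymbol u\|_2)\le r$ by

$$\begin{gathered}
\|\boldsymbol u\|_2^2\le2\mu v,\qquad\mu,v\ge0,\qquad\epsilon'\mu\le x\le\mu/\epsilon',\qquad x\le r,\\
(\mu,\ x,\ a+v-\mu)\text{ satisfies (3)}.
\end{gathered}\tag{4}$$

Apart from the cone containing $\boldsymbol u$, this uses $2\lceil\log_2\ln(32/\epsilon^2)\rceil+1$ three-dimensional cones. We mark the resulting bounds and optimum values with a hat.

**Theorem 2** *For all values of the arguments,*

$$\pi\le\hat\pi\le(1+\epsilon)\pi-\frac\epsilon2y_0,\qquad
\eta\le\hat\eta\le(1+\epsilon)\eta-\frac\epsilon3\Big(2y_0+\sum_ix_i^0\Big).$$

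*Suppose that $c_t\ge0$ and $h_t,b_t>0$, and let $K=\max_t\max\{b_t/h_t,h_t/b_t\}$. Then the static and linear models each satisfy*

$$Z\le\hat Z\le(1+2K\epsilon)Z.$$

**Proof:** See Appendix B.

Because the approximation is from above, the objective of each of the three models remains a valid bound on the expected cost of its policy.

## 4 Lower Bounds

### 4.1 Counting Sign Changes

The argument compares two counts. The gradient of a function with a small conic representation cannot cross an algebraic curve much more often than the degree of that curve. The logarithm, however, can cross a curve of degree $O(n)$ about $n^2$ times. The next two propositions make these statements precise.

**Proposition 1** *Let $J$ be an interval, and let $F$ have a conic representation of size $D$ on $J^k$. On any compact subset of the interior of $J^k$, the function $F$ can be approximated uniformly, to any accuracy, by a function $G$ that is smooth and either convex or concave on that interior, and has the following property.*

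*Let $P$ be a real bivariate polynomial of total degree at most $\Delta$, where $\Delta\ge1$. Let $\xi_0<\cdots<\xi_M$ be interior points of $J$. Call an index $i$* wrong *at $\boldsymbol x$ if, for some $j$,*

$$x_i=\xi_j\quad\text{and}\quad(-1)^jP(x_i,\partial_iG(\boldsymbol x))\le0.$$

*If every $\boldsymbol x\in[\xi_0,\xi_M]^k$ has at most $k/100$ wrong indices, then*

$$D\ge k\log_2\frac{M}{4\Delta(M+1)^{1/100}}.\tag{5}$$

**Proof:** See Appendix C.

We say that a polynomial $Q$ *alternates* on points $t_0<\cdots<t_M$ with *tolerance* $\zeta$ if $(-1)^jQ(e^{t_j},t)>0$ whenever $|t-t_j|\le\zeta$.

**Proposition 2**

(a) *For every real $t_0$ and integer $n\ge2$, some real polynomial of degree less than $n$ in each variable alternates on $t_j=t_0+j/n^2$, $0\le j<n^2$, with tolerance $(36n^2)^{-n^2}$.*

(b) *For every sufficiently large even $n$, some real polynomial of total degree at most $2n$ alternates on $n^2$ points of $[0,n^3]$ with tolerance $1/2$.*

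**Proof:** See Appendix D.

### 4.2 Separable Functions and the Logarithm

**Theorem 3** *Let $f(x)=x\ln x$ on $J=[1/2,2]$, or let $f(x)=\sqrt{2\ln(1+x)}$ on $J=[10,50]$. Let $k\ge1$ and let $\epsilon$ be sufficiently small. If*

$$\Big|F(\boldsymbol x)-\sum_{i=1}^kf(x_i)\Big|\le\epsilon k\qquad\forall\boldsymbol x\in J^k,$$

*then every conic representation of $F$ has size at least $\frac25k\log_2\ln(1/\epsilon)$.*

**Proof:** See Appendix E.

**Remark:** The factor $k$ does not follow merely from the case $k=1$. Consider $\sum_i\ln x_i$ on $[1/2,2]^k$, with $k$ a power of two. We can form the geometric mean with $k-1$ cones and apply Theorem 1 once. This gives error $\epsilon k$ at size $O(k+\log\log(1/\epsilon))$. Theorem 3 rules out such sharing for its two functions.

**Theorem 4** *Let $R\ge2$ and let $\epsilon$ be sufficiently small. If $|\ell(x)-\ln x|\le\epsilon$ on $[1/R,R]$, then every Type I representation of $-\ell$ on this interval has size at least*

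$$\tfrac14\log_2\ln(R/\epsilon).$$

**Proof:** See Appendix F.

Theorems 1 and 4 answer the question of Fawzi, Saunderson and Parrilo up to a constant factor.

### 4.3 Multi-Period Inventory Models

Let $\tilde z_1,\ldots,\tilde z_T$ be independent standard normal factors, with $\tilde z_t$ revealed in period $t$. Thus $\mathcal W=\Re^T$, $\boldsymbol\Sigma=\boldsymbol I$ and $p_j=q_j=1$. With $\tilde z_0=0$, consider the moving average demand

$$\tilde d_t=200+\tilde z_t-\tilde z_{t-1}.$$

The lead time, initial inventory and purchase costs are zero. We take $S_t=260$ and $h_t=1$, and let $\boldsymbol b$ vary in $[10,50]^T$. This is the range of the ratio $b/h$ in the experiments of [17].

**Theorem 5** *For this instance, the static, linear and truncated models have the same optimum value,*

$$Z(\boldsymbol b)=\sum_{t=1}^T\sqrt{2\ln(1+b_t)}.$$

*Let $T\ge1$ and let $\epsilon$ be sufficiently small. If $|F-Z|\le\epsilon Z$ on $[10,50]^T$, then every conic representation of $F$ has size at least $\frac13T\log_2\ln(1/\epsilon)$. An SOCP of Type II and size $O(T\log\log(1/\epsilon))$ achieves this accuracy.*

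**Proof:** See Appendix G.

The lower bound covers formulations that have no variables or constraints in common with the original models. Some restriction on how $\boldsymbol b$ enters is necessary, since otherwise $Z(\boldsymbol b)$ itself could be supplied as a coefficient. In [17], the costs enter as Type II parameters.

## 5 Other Extensions

### 5.1 Matrix Logarithm

In System (3), let $\mu$ be the identity matrix of order $n$, let $x$ be a positive definite matrix $X$, and let all other variables be Hermitian matrices. For positive definite $A$ and $B$, the geometric mean is the largest Hermitian $C$ with $\left(\begin{smallmatrix}A&C\\C&B\end{smallmatrix}\right)\succeq0$ (Ando [2]). It equals $(AB)^{1/2}$ when $A$ and $B$ commute.

The exact iterates of Appendix A are functions of $X$, so they commute, and the induction there applies in the semidefinite order. The system is therefore solvable exactly when $t\preceq\ell(X)$. For matrices with spectrum in $[1/R,R]$, this approximates the matrix logarithm within $\epsilon$ in operator norm. It uses $2\nu+1$ blocks of order $2n$ and one of order $n$, which improves the bound of [13] in the matrix case as well.

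### 5.2 Power Constraints

Let $0<\rho<1$ be any real number. For positive variables with $x/z,\,y/z\in[1/R,R]$, the constraint

$$\rho z\ell(x/z)+(1-\rho)z\ell(y/z)\ge0$$

implies $x^\rho y^{1-\rho}\ge z$ and is implied by $x^\rho y^{1-\rho}\ge e^\epsilon z$. It needs $4\nu+2$ three-dimensional cones, independently of $\rho$.

## 6 Conclusions

The exponential constraints in the models of See and Sim can be approximated safely with $O(\log\log(1/\epsilon))$ cones each. For the static and linear models, the resulting total of $O(T\log\log(1/\epsilon))$ additional cones has the optimum order in the worst case, within the formulations of Definition 1. We have not determined the leading constant. We also leave open whether the order $T^2$ constraints of the truncated model can share cones, since our lower bound is linear in $T$.

## References

[1] Alizadeh, F., Haeberly, J.-P., Overton, M. (1998): Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8, 746-768.

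[2] Ando, T. (1979): Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.*, 26, 203-241.

[3] Baur, W., Strassen, V. (1983): The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22, 317-330.

[4] Ben-Or, M. (1983): Lower bounds for algebraic computation trees. *Proc. 15th ACM STOC*, 80-86.

[5] Ben-Tal, A., Nemirovski, A. (2001): *Lectures on Modern Convex Optimization*. SIAM.

[6] Ben-Tal, A., Nemirovski, A. (2001): On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 193-205.

[7] Borwein, J., Borwein, P. (1987): *Pi and the AGM*. Wiley.

[8] Borwein, J., Borwein, P. (1988): On the complexity of familiar functions and numbers. *SIAM Review*, 30, 589-601.

[9] Brent, R. (1976): Fast multiple-precision evaluation of elementary functions. *J. ACM*, 23, 242-251.

[10] Chen, W., Sim, M. (2009): Goal-driven optimization. *Oper. Res.*, 57, 342-357.

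[11] Chen, X., Sim, M., Sun, P. (2007): A robust optimization perspective on stochastic programming. *Oper. Res.*, 55, 1058-1071.

[12] Coman, D., Poletsky, E. (2003): Bernstein-Walsh inequalities and the exponential curve in $\mathbb C^2$. *Proc. Amer. Math. Soc.*, 131, 879-887.

[13] Fawzi, H., Saunderson, J., Parrilo, P. (2019): Semidefinite approximations of the matrix logarithm. *Found. Comput. Math.*, 19, 259-296.

[14] Gouveia, J., Parrilo, P., Thomas, R. (2013): Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 248-264.

[15] Newman, D. J. (1985): A simplified version of the fast algorithms of Brent and Salamin. *Math. Comp.*, 44, 207-210.

[16] Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press.

[17] See, C.-T., Sim, M. (2010): Robust approximation to multiperiod inventory management. *Oper. Res.*, 58, 583-594. Our numbering refers to the January 2008 version.

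[18] Tang, M., Townsend, A. (2026): Rational neural networks have expressivity advantages. arXiv:2602.12390.

[19] Ye, Q., Xie, W. (2021): Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv preprint.

[20] Zhang, W., Nobel, P., Jeendgar, A., Murray, R., Schiele, P., Diamond, S. (2026): CVXPY 1.9: recent advances in optimization modeling software. arXiv:2606.14891.

## A Proof of Theorem 1

**Proof:** Starting from $\bar\alpha_0=\mu$ and $\bar\beta_0=\delta x$, define the exact iterates

$$\bar\alpha_{j+1}=\tfrac12(\bar\alpha_j+\bar\beta_j),\qquad\bar\beta_{j+1}=(\bar\alpha_j\bar\beta_j)^{1/2}.$$

They satisfy the first two lines of (3). By induction, every solution has $\alpha_j\le\bar\alpha_j$ and $\beta_j\le\bar\beta_j$. Hence the smallest feasible $w$ is $\mu^2/\bar\alpha_{2\nu+1}$.

The iterates are positively homogeneous, so the first assertion holds with

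$$\ell(x)=\ln\frac4\delta-\frac\epsilon2-\frac\kappa{\bar\alpha_{2\nu+1}},$$

where from now on $\mu=1$. This function is increasing. It is concave because (3) is a convex system.

To estimate the error, fix $x\in[1/R,R]$ and put

$$A=\ln(2R/\epsilon)\ge\ln16,\qquad\omega=\delta x\in[e^{-2A},\epsilon^2/4],\qquad\Lambda=\ln(4/\omega).$$

Gauss's identity [7, Chapter 1] states that

$$I=\int_0^\infty\frac{dt}{\sqrt{(t^2+\bar\alpha_j^2)(t^2+\bar\beta_j^2)}}$$

does not depend on $j$. We compare $I$ first with $\Lambda$ and then with $\kappa/\bar\alpha_{2\nu+1}$.

For $j=0$, the substitution $t\mapsto\omega/t$ shows that $I$ is twice the integral over $[0,\sqrt\omega]$. On that interval, $1-\omega/2\le(1+t^2)^{-1/2}\le1$. Moreover,

$$2\int_0^{\sqrt\omega}\frac{dt}{\sqrt{t^2+\omega^2}}=\Lambda+2\ln\frac{1+\sqrt{1+\omega}}2\in[\Lambda,\Lambda+\omega/2].$$

Since $\Lambda>1$ and $\omega\ln(4/\omega)$ is increasing on $(0,1)$,

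$$|I-\Lambda|\le\frac{\omega\Lambda}2\le\frac{\epsilon^2}4\ln\frac4\epsilon\le\frac\epsilon4.\tag{6}$$

In particular, $I\le3A$.

Next let $\lambda_j=\ln(\bar\alpha_j/\bar\beta_j)\ge0$. Then

$$\lambda_{j+1}=\ln\cosh(\lambda_j/2)\le\min\{\lambda_j/2,\ \lambda_j^2/8\}.$$

As $\lambda_0\le2A$ and $2^\nu\ge A$, the first bound gives $\lambda_\nu\le2$. The second then gives

$$\lambda_{2\nu+1}\le8\cdot4^{-2^{\nu+1}}\le8\cdot16^{-A}.$$

Gauss's identity implies $\kappa/\bar\alpha_j\le I\le\kappa/\bar\beta_j$. Therefore

$$0\le I-\frac\kappa{\bar\alpha_{2\nu+1}}\le I\lambda_{2\nu+1}\le24A\cdot16^{-A}\le e^{-A}\le\frac\epsilon4,\tag{7}$$

where we used $A\ge\ln16$ and $R\ge2$.

Finally, $\ell(x)-\ln x=\Lambda-\kappa/\bar\alpha_{2\nu+1}-\epsilon/2$. By (6) and (7), this lies in $[-\epsilon,0]$. ∎

## B Proof of Theorem 2

**Proof:** Let $\hat\phi(a,s)$ be the infimum of $r$ in (4) when $\|\boldsymbol u\|_2=s$. We first show that, for $\epsilon'\le1/16$,

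$$\phi(a,s)\le\hat\phi(a,s)\le\max\{e^{\epsilon'}\phi(a,s),\ \epsilon's\}.\tag{8}$$

Consider a solution of (4). If $\mu>0$, Theorem 1 gives $a+s^2/(2\mu)-\mu\le\mu\ln(x/\mu)$, and so $\phi(a,s)\le x\le r$. If $\mu=0$, then $x=s=0$ and $a\le0$, so $\phi(a,s)=0\le r$. This proves the left inequality.

For the right inequality, write

$$\rho(\mu)=\exp\Big(\frac a\mu+\frac{s^2}{2\mu^2}-1\Big),\qquad\text{so that}\qquad\phi(a,s)=\inf_{\mu>0}\mu\rho(\mu).$$

We may restrict this infimum to $\rho(\mu)\le1$. Indeed, if $\rho(\mu)>1$, then $\bar\mu=\mu\rho(\mu)>\mu$ satisfies $a+s^2/(2\bar\mu)\le\mu(1+\ln\rho(\mu))\le\bar\mu$. Thus $\rho(\bar\mu)\le1$ and $\bar\mu\rho(\bar\mu)\le\mu\rho(\mu)$. Two cases remain.

- If $\epsilon'\le\rho(\mu)\le1$, Theorem 1 shows that (4) holds with $v=s^2/(2\mu)$ and $r=x=e^{\epsilon'}\mu\rho(\mu)$.
- If $\rho(\mu)<\epsilon'$, put $\lambda=\ln(1/\epsilon')-1\ge1$. Then $a\le-\lambda\mu-s^2/(2\mu)\le-s\sqrt{2\lambda}$. Take $\bar\mu=s/\sqrt{2\lambda}$ and $v=\lambda\bar\mu$. We have $2\bar\mu v=s^2$ and $a+v-\bar\mu\le\bar\mu\ln\epsilon'$. Hence (4) holds with $\bar\mu$ and $r=x=e^{\epsilon'}\epsilon'\bar\mu\le\epsilon's$. When $s=0$, all auxiliary variables can be taken to be zero.

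This proves (8).

Now let $\rho\in\{\frac13,\frac12,\frac23\}$. By (2), the quantity $\phi-\rho a$ is at least $\phi/3$ and at least $s/3$. Since $e^{\epsilon'}-1\le4\epsilon'/3$, Inequality (8) gives

$$\hat\phi\le(1+\epsilon)\phi-\epsilon\rho a.$$

Apply this to $\pi_4$ with $\rho$, and to $\pi_5$ with $1-\rho$. We obtain

$$\hat\pi_i(y_0,\boldsymbol y)\le(1+\epsilon)\pi_i(y_0,\boldsymbol y)-\epsilon\rho y_0,\qquad i=4,5.$$

The same inequality holds for $i=1,2,3$, since there $\hat\pi_i=\pi_i\ge y_0^+$. Summing over any decomposition yields

$$\pi\le\hat\pi\le(1+\epsilon)\pi-\epsilon\rho y_0.\tag{9}$$

The choice $\rho=1/2$ gives the first assertion. For $\eta$, apply (9) with $\rho=2/3$ to the first term of (1) and with $\rho=1/3$ to all others. The added multiples of $w_i^0$ cancel, which gives the second assertion.

For the last assertion, fix a period and write $\pi_\pm=\pi(\pm y_0,\pm\boldsymbol y)$, so that $\pm y_0\le\pi_\pm$. The objective in this period increases by at most

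$$\epsilon(h_t\pi_++b_t\pi_-)+\frac\epsilon2(h_t\pi_-+b_t\pi_+)\le2K\epsilon(h_t\pi_++b_t\pi_-).$$

The feasible policies are unchanged and their purchase costs are nonnegative. Summing over the periods completes the proof. ∎

## C Proof of Proposition 1

**Proof:** *Step 1: smoothing.* For $\theta,\gamma>0$, let $S=W+\gamma\boldsymbol I$ and define

$$\begin{aligned}
F_\theta(\boldsymbol x)&=\inf_{\boldsymbol u}\{\tau+\theta\|\boldsymbol u\|_2^2:W\succeq0\},\\
G(\boldsymbol x)&=\min_{\boldsymbol u}\{\tau+\theta\|\boldsymbol u\|_2^2-\gamma\ln\det S:S\succ0\}.
\end{aligned}$$

Clearly $F_\theta\to F$ pointwise as $\theta\downarrow0$.

The second problem is feasible because $F$ is finite. Its objective is at least $\tau+\theta\|\boldsymbol u\|_2^2-\gamma\operatorname{tr}S$, which is coercive. The objective also tends to infinity at the boundary of the feasible set, and its Hessian in $\boldsymbol u$ is at least $2\theta\boldsymbol I$. There is therefore a unique minimizer, which is smooth in $\boldsymbol x$ by the implicit function theorem.

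Fix $\theta$ and $\boldsymbol x$, and let $\gamma\downarrow0$. At any point with $W\succeq0$ we have $S\succeq\gamma\boldsymbol I$, and $\gamma\ln\gamma\to0$. Hence $\limsup G\le F_\theta$. By the coercive lower bound, the minimizers stay bounded. Their limit points satisfy $W\succeq0$, and the same lower bound gives $\liminf G\ge F_\theta$.

These functions are all convex in Type I and all concave in Type II. Pointwise convergence of finite convex functions on an open convex set is uniform on compact subsets [16, Theorem 10.8]. Choosing first $\theta$ and then $\gamma$ gives the required approximation.

*Step 2: few solutions.* Let $\Phi_i(\boldsymbol x)=P(x_i,\partial_iG(\boldsymbol x))$. For $\boldsymbol c\in\Re^k$, consider all systems

$$x_i=\xi_{j(i)}\quad(i\in E),\qquad\Phi_i(\boldsymbol x)=c_i\quad(i\notin E),\tag{10}$$

in which $|E|\le k/100$. There are at most $2^k(M+1)^{k/100}$ of them. By Sard's theorem, for almost every $\boldsymbol c$, every solution of every such system has a nonsingular Jacobian. We consider only these $\boldsymbol c$.

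Introduce a symmetric matrix $Y$ with the block structure of $W$. We write the optimality conditions in the symmetrized form of [1]:

$$\begin{aligned}
SY+YS&=2\gamma\boldsymbol I,\\
\partial\tau/\partial u_l+2\theta u_l-\operatorname{tr}(Y\,\partial S/\partial u_l)&=0&&\text{for all }l,\\
\partial\tau/\partial x_i-\operatorname{tr}(Y\,\partial S/\partial x_i)&=y_i&&\text{for all }i.
\end{aligned}\tag{11}$$

The first line consists of $D$ equations of degree at most two. The other equations are linear, because $S$ is affine and $\tau$ has degree at most two. They are all satisfied by the minimizer $\boldsymbol u$, with $Y=\gamma S^{-1}$ and $\boldsymbol y=\nabla G(\boldsymbol x)$.

Append (10), with $P(x_i,y_i)$ in place of $\Phi_i(\boldsymbol x)$. This gives a square polynomial system in $(Y,\boldsymbol u,\boldsymbol y,\boldsymbol x)$.

Each solution of (10) gives a nonsingular solution of this system. To see this, eliminate the four groups of variables in the order listed. Up to sign, the successive Jacobian blocks are the map $Y\mapsto SY+YS$, the Hessian in $\boldsymbol u$, the identity, and the Jacobian of (10). The first is invertible because $S\succ0$, and we have seen that the others are invertible.

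By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of its degrees. Each system (10) thus has at most $2^D\Delta^k$ solutions.

*Step 3: many solutions.* There is $\sigma>0$ such that every point of $[\xi_0,\xi_M]^k$ has at most $k/100$ indices satisfying

$$x_i=\xi_j\quad\text{and}\quad(-1)^j\Phi_i(\boldsymbol x)\le\sigma\qquad\text{for some }j.\tag{12}$$

Otherwise, letting $\sigma\downarrow0$ and passing to a convergent subsequence would give a point with too many wrong indices. Choose $\boldsymbol c$ as in Step 2 with $\|\boldsymbol c\|_\infty<\sigma$.

Fix one of the $M^k$ cells $\prod_i[\xi_{j_i},\xi_{j_i+1}]$. Map it to itself by sending each $x_i$ to the projection of

$$x_i+(-1)^{j_i}(\Phi_i(\boldsymbol x)-c_i)$$

onto $[\xi_{j_i},\xi_{j_i+1}]$. Brouwer's theorem gives a fixed point.

If $\Phi_i\ne c_i$ at that point, then $x_i$ is an endpoint $\xi_j$ with $(-1)^j(\Phi_i-c_i)<0$. Such an index satisfies (12), so there are at most $k/100$ of them. The fixed point therefore solves one of the systems (10).

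A point belongs to at most $2^k$ cells. Consequently,

$$M^k\le2^k\cdot2^k(M+1)^{k/100}\cdot2^D\Delta^k,$$

which is (5). ∎

## D Proof of Proposition 2

**Proof:** (a) We use Hermite's contour formula for interpolation. Let $m=n^2$, let $z_l=e^{l/m}$ for $0\le l<n$, and let $\Omega(z)=\prod_l(z-z_l)^n$. The nodes lie in $[1,e^{1/4}]$ and are at least $1/m$ apart. Let $\Gamma_l$ be the circle of radius $1/(3m)$ about $z_l$. Using the principal branch, define

$$Q_l(s)=\operatorname*{Res}_{z=z_l}\ \frac{(z/z_l)^s\,\Omega(-1)}{\Omega(z)(-1-z)}.$$

The pole has order $n$, so $Q_l$ is a real polynomial of degree less than $n$. Put

$$Q(X,t)=\sum_{l=0}^{n-1}(Xe^{-t_0})^l\,Q_l\big(m(t-t_0)\big).$$

For $0\le j<m$, the value $Q(e^{t_j},t_j)$ is the sum of the residues at the nodes of

$$\frac{z^j\,\Omega(-1)}{\Omega(z)(-1-z)}.$$

This function is $O(|z|^{-2})$ at infinity, so all its residues sum to zero. Its only other pole is at $-1$, with residue $-(-1)^j$. Hence $Q(e^{t_j},t_j)=(-1)^j$.

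Now replace $t_j$ by $t$ in the second argument, and let $\sigma=m(t-t_j)$. This multiplies the integrand on $\Gamma_l$ by $(z/z_l)^\sigma$. On that circle, for $|\sigma|\le1$,

$$|(z/z_l)^\sigma-1|\le|\sigma|,\qquad|z|\le2,\qquad|1+z|\ge1,\qquad|\Omega(z)|\ge(3m)^{-m}.$$

Also $|\Omega(-1)|\le3^m$. A residue is at most the radius times the maximum modulus on the circle, so

$$|Q(e^{t_j},t)-(-1)^j|\le\frac n3(18m)^m|t-t_j|.$$

This is less than one when $|t-t_j|\le(36m)^{-m}$.

(b) Let $U(s)=\prod_{i=1}^n(2i-1-s)$, and define

$$Q(X,t)=\sum_{l=0}^{n-1}X^le^{-n^2l^2/2}\,U(t-n^2l).$$

For $j=nl+a$ with $0\le l,a<n$, take $t_j=n^2l+2a$.

Suppose that $|t-t_j|\le1/2$. Then $U(t-n^2l)$ has absolute value at least $1/4$. Its sign is $(-1)^a$, which equals $(-1)^j$ because $n$ is even.

At $X=e^{t_j}$, divide $Q$ by the positive weight $X^le^{-n^2l^2/2}$. For $n\ge4$, each term with index $i\ne l$ then has weight

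$$\exp\big(2a(i-l)-n^2(i-l)^2/2\big)\le e^{2n-n^2/2},$$

and $|U(t-n^2i)|\le(2n^3)^n$. These terms together contribute at most $ne^{2n-n^2/2}(2n^3)^n$ in absolute value. This is below $1/4$ for large $n$. ∎

## E Proof of Theorem 3

**Proof:** Let $n=\lfloor(\ln(1/\epsilon))^{0.45}\rfloor$ and $M=n^2-1$. Take $Q$ from Proposition 2(a), and make the following choices.

- For $f(x)=x\ln x$, let $t_0=-1/2$ and $\xi_j=e^{t_j}$. Put $\chi(x,y)=y-1$ and $P(x,y)=Q(x,\chi(x,y))$.
- For $f(x)=\sqrt{2\ln(1+x)}$, let $t_0=5/2$ and $\xi_j=e^{t_j}-1$. Put $\chi(x,y)=1/(2(1+x)^2y^2)$ and $P(x,y)=\chi(x,y)^{-n}Q(1+x,\chi(x,y))$.

In both cases, $P$ is a polynomial of total degree at most $5n$. The points $\xi_j$ lie in a fixed compact subinterval of the interior of $J$, and

$$\chi(\xi_j,f'(\xi_j))=t_j.$$

The function $\chi$ is Lipschitz near the graph of $f'$. The tolerance of $Q$ is $(36n^2)^{-n^2}=\epsilon^{o(1)}$. Hence, for sufficiently small $\epsilon$,

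$$|y-f'(\xi_j)|\le500\sqrt\epsilon\quad\Longrightarrow\quad(-1)^jP(\xi_j,y)>0.\tag{13}$$

Choose $G$ from Proposition 1 with $|G-\sum_if(x_i)|\le2\epsilon k$ on $[\xi_0-\sqrt\epsilon,\ \xi_M+\sqrt\epsilon]^k$. Fix $\boldsymbol x\in[\xi_0,\xi_M]^k$, and let $\boldsymbol\sigma\in\{-1,1\}^k$ contain the signs of $\partial_iG(\boldsymbol x)-f'(x_i)$.

The derivative of $G$ along $\boldsymbol\sigma$ is at most its forward difference quotient if $G$ is convex, and at most its backward one if $G$ is concave. Taking step $\sqrt\epsilon$ and using $|f''|\le2$, we obtain

$$\sum_i|\partial_iG(\boldsymbol x)-f'(x_i)|\le\frac{4\epsilon k}{\sqrt\epsilon}+k\sqrt\epsilon=5k\sqrt\epsilon.$$

At most $k/100$ terms of this sum exceed $500\sqrt\epsilon$. By (13), at most $k/100$ indices are wrong. Inequality (5) now gives

$$\frac Dk\ge\log_2\frac{n^2-1}{20\,n^{1.02}}=0.441\log_2\ln\frac1\epsilon-O(1).$$

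The error term does not depend on $k$, and the theorem follows. ∎

## F Proof of Theorem 4

**Proof:** Suppose that $-\ell$ has a Type I representation of size $D$. Evaluate it at $1/x$, multiply the objective and constraints by $x$, and take $x\boldsymbol u$ as the new variable. This represents $F(x)=-x\ell(1/x)$ with the same type and size. Moreover,

$$|F(x)-x\ln x|\le\epsilon x\qquad\forall x\in[1/R,R].$$

Theorem 3 with $k=1$ gives $D\ge\frac25\log_2\ln(1/(2\epsilon))$. For sufficiently small $\epsilon$, this proves the result when $R\le1/\epsilon$.

Suppose instead that $R>1/\epsilon$. Let $n$ be the largest even integer with $n^3\le\ln R-1$. Choose $G$ from Proposition 1 so that $|G(x)-x\ln x|\le2\epsilon x$ on $[1/2,\,2e^{n^3}]$.

For $1\le x\le e^{n^3}$, the derivative $G'(x)$ lies between the two difference quotients with step $x\sqrt\epsilon$. Each is within $5\sqrt\epsilon$ of the corresponding quotient of $x\ln x$, which in turn is within $2\sqrt\epsilon$ of $1+\ln x$. Thus

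$$|G'(x)-1-\ln x|\le7\sqrt\epsilon\le\tfrac12.$$

Take $Q$ and $t_j$ from Proposition 2(b), and put $\xi_j=e^{t_j}$ and $P(x,y)=Q(x,y-1)$. No index is wrong, so (5) gives

$$D\ge\log_2\frac{n^2-1}{8\,n^{1.02}}=\frac{0.98}3\log_2\ln R-O(1).$$

Since $\ln(R/\epsilon)\le2\ln R$ and $R$ is large, the result follows. ∎

## G Proof of Theorem 5

**Proof:** Fix $b\in[10,50]$. Let $\rho=1/(1+b)$ and $g=\sqrt{2\ln(1+b)}$. From $2\ln(1+b)\le b$, $-\ln(1-\rho)\ge\rho$ and $\rho\le1/2$, we have

$$\psi(\rho)\le\sqrt{\rho(1-\rho)}\le\psi(1-\rho).$$

For $\bar\rho\in\{\rho,1-\rho\}$, we claim that each $\pi_i(y_0,\boldsymbol y)$ is at least

$$\bar\rho y_0+\psi(\rho)\|\boldsymbol y\|_2.\tag{14}$$

The functions $\pi_1$ and $\pi_2$ are finite only at $\boldsymbol y=\boldsymbol 0$, where they equal $y_0^+$. The Cauchy-Schwarz inequality gives $\pi_3\ge\bar\rho y_0+\sqrt{\rho(1-\rho)}\,\|\boldsymbol y\|_2$. For $\pi_4$ and $\pi_5$, the claim follows from (2).

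By the triangle inequality, (14) is also a lower bound on $\pi$. It is a lower bound on $\eta$ as well: drop the nonnegative terms $\pi(x_i^0-w_i^0,\boldsymbol x_i-\boldsymbol w_i)$ from (1) and use the triangle inequality again.

Apply (14) with $\bar\rho=1-\rho$ to the holding term and with $\bar\rho=\rho$ to the backlog term. Since $b\rho=1-\rho$, the multiples of $y_0$ cancel. In each of the three models, period $t$ therefore contributes at least

$$(1+b)\psi(\rho)\|\boldsymbol y_{t+1}\|_2=g\|\boldsymbol y_{t+1}\|_2,\qquad b=b_t.$$

No order placed by period $t$ depends on $\tilde z_t$. Hence $y_{t+1}^t=-1$, and all three optimum values are at least $Z(\boldsymbol b)$.

For the reverse inequality, put $a=g-1/g\in(1,3)$. Taking $\mu=1/g$ in the definition of $\phi$ gives $\phi(-a,1)\le1/(g(1+b))$. For a unit vector $\boldsymbol e$, the components $\pi_5$ and $\pi_4$ then give

$$\pi(a,-\boldsymbol e)+b\,\pi(-a,\boldsymbol e)\le a+(1+b)\phi(-a,1)\le g.\tag{15}$$

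Let $a_t$ be this value of $a$ for $b=b_t$, and let $a_0=0$. The static orders $200+a_t-a_{t-1}$ are feasible, and they leave net inventory $a_t-\tilde z_t$. Thus $Z_{TLRP}\le Z_{LRP}\le Z_{SRP}\le Z(\boldsymbol b)$, which proves the formula.

Since $2T\le Z\le3T$, Theorem 3 with accuracy $3\epsilon$ gives the lower bound on the size.

For the upper bound, use (4) with $\epsilon'=\epsilon/30$ in the problem

$$\min_{a_1,\ldots,a_T}\ \sum_{t=1}^T\big(a_t+(1+b_t)\hat\phi(-a_t,1)\big).$$

This is an SOCP of Type II and size $O(T\log\log(1/\epsilon))$. By (2) and (8), its value is at least $Z$. By (8) and (15), its value is at most $e^{\epsilon'}Z+51\epsilon'T\le(1+\epsilon)Z$. ∎
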